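# Lipschitz Constant Upper and Lower Bounds for Hölder Approximation with Low-Rank Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head of rank one suffices for a Transformer to approximate Hölder functions in $L^2$. We ask how stable such an approximant can be, and what further attention buys. Let the input have $L$ tokens of dimension $d$, and let $m$ be the total value rank of all heads in all layers. For Lipschitz targets and $L^2$ accuracy $\varepsilon$, the least possible Lipschitz constant of the network has order $\varepsilon^{-d(L-1)-1}$ when $m=1$ and $L\ge3$. It has order $\varepsilon^{-4/m}$ for every even $m<d$. A second channel therefore removes the dimension from the exponent. For smoothness $\alpha<1$, the improvement stops at rank $4\alpha/(1-\alpha)$, where a logarithmic factor is necessary. The lower bounds hold for every depth, width and choice of weights. The upper bounds use one head and $\mathcal O(\varepsilon^{-dL/\alpha})$ blocks. We also treat all $L^p$ norms, odd ranks, and adversarial perturbations in regression.

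## 1. Introduction

Transformers (Vaswani et al., 2017) alternate tokenwise feed-forward layers with self-attention, the only operation that moves information between tokens. Approximation theory has shown that very little attention is needed. Yun et al. (2020) proved universality in $L^p$, and Kajitsuka & Sato (2024) reduced the attention to one head of rank one. With the same head, He, Jiao, Lu & Yang (2026) approximate $\alpha$-Hölder functions of $d_0=dL$ variables in $L^2$ using $\mathcal O(\varepsilon^{-d_0/\alpha})$ residual blocks.

He et al. avoid imitating Hardmax by Softmax, partly because the imitation produces huge Lipschitz constants. They also leave open what several attention layers contribute. Together, these two points suggest a question:

> *How small can the Lipschitz constant of an $\varepsilon$-accurate Transformer be, given the amount of attention it uses?*

We mean the Lipschitz constant of the whole input–output map. Steep layers can cancel each other, so bounds on weights or on single layers do not answer the question.

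**Table 1.** Related results on stability in Transformer approximation.

| Reference | Attention used | Stability result |
|---|---|---|
| Kajitsuka & Sato (2024); He et al. (2026) | rank one | none |
| Li et al. (2026) | one head of size two | parameter magnitudes, special activation |
| de Feo (2026) | total head dimension at least $dL$ | approximation of derivatives |
| Hsu & Xu (2026) | a head followed by a predictor | lower bound involving the predictor's Lipschitz constant |
| **This paper** | **total rank $m$** | **upper and lower bounds for the whole network** |

The paper makes **three contributions**.

***i*) Upper bounds from a multi-scale construction.** Each pair of attention channels carries a context code and a warning that says how many digits of the code can be trusted. The resulting exponent is independent of $d$ and $L$.

***ii*) Matching lower bounds.** A topological argument shows that the construction is optimal for every even $m<d$, however the rank is divided among layers. For odd $3\le m<d$, it is optimal up to $\mathcal O(1/d)$ in the exponent. A counting argument gives the exact order for $m=1$, the rank used by He et al.

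***iii*) Application to regression.** Accurate low-rank estimators must become unstable as the sample size grows. For every $m<d$, the best worst-case probability that a perturbation of size $r$ can cause a fixed error has order $r^{\lceil m/2\rceil}$.

## 2. Related Work

**Approximation by Transformers.** Our construction keeps the three stages of Yun et al. (2020) and He et al. (2026): quantization, contextual mapping and value mapping. Lai & Sun (2026) treat higher smoothness, and Li et al. (2026) trade network size for parameter magnitude. De Feo (2026) approximates derivatives using enough attention to recover the whole input. Furuya et al. (2026) study Transformers that are Lipschitz by design. To our knowledge, no earlier work determines the least end-to-end Lipschitz constant in terms of attention rank.

**Bottlenecks and Stability.** The view of attention as limited communication appears in Sanford et al. (2023). Hsu & Xu (2026) bound the predictor placed after a head, and Cohen et al. (2022) constrain an encoder and a decoder separately. We constrain only their composition. The law of robustness of Bubeck & Sellke (2021) concerns the fitting of noise and weakens as parameters are added. Our bounds concern noiseless targets and do not weaken.

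**Topological and Geometric Tools.** Continuous dimension reduction must identify distant points (Landweber et al., 2016). Kvalheim & Sontag (2024) show that autoencoders can confine their failures to a small set, and note that a Lipschitz bound limits how small it can be. We quantify this effect using the van Kampen–Flores theorem (see Matoušek, 2003), in the sharpened form found in Blagojević et al. (2014). The upper bound draws on shifted covers (Ostrand, 1965), randomly shifted dyadic grids (Arora, 1998) and maps into products of trees (Lang & Schlichenmaier, 2005).

## 3. Preliminaries

**Notations.** Fix $d\ge1$, $L\ge2$, $\alpha\in(0,1]$, $p\in[1,\infty)$ and $K>0$. Put
$$d_0=dL,\qquad d_1=d(L-1),\qquad \gamma=\frac{1-\alpha}{\alpha}.$$
An input $X\in[0,1]^{d\times L}$ has tokens $x_1,\dots,x_L$ and entries $X_1,\dots,X_{d_0}$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|_p$ for the Lebesgue $L^p$ norm, and $\operatorname{Lip}$ for the Lipschitz constant on the cube. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on the fixed quantities and on the attention rank. Throughout, $\varepsilon$ is smaller than such a constant.

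**Target Function Space.** The class $\mathcal H^\alpha$ consists of all $f:[0,1]^{d\times L}\to\mathbb R^{d\times L}$ with $|f|\le K$ and $|f(X)-f(X')|\le K|X-X'|^\alpha$.

**Transformer Architecture.** A block acts on $Z\in\mathbb R^{W\times L}$ as $\mathrm{FF}\circ\mathrm{Attn}$, where
$$\mathrm{Attn}(Z)=Z+\sum_i W_O^iW_V^iZ\,\sigma_S\big[(W_K^iZ)^\top W_Q^iZ\big],$$
$$\mathrm{FF}(Z)=Z+W_2(W_1Z+b_1\mathbf 1^\top)_++b_2\mathbf 1^\top .$$
Here $\sigma_S$ is the column-wise Softmax. A Transformer applies a tokenwise linear embedding, adds a positional encoding, applies finitely many blocks, and ends with a tokenwise linear readout. The case $W=d$, with identity embedding and readout, is the class in Theorem 4.1 of He et al.

**Definition 3.1 (Attention Rank).** The *attention rank* of a Transformer is the sum of $\operatorname{rank}(W_O^iW_V^i)$ over all heads of all layers. A head is *active* if this product is nonzero. The class $\mathcal T_m$ contains all Transformers of attention rank at most $m$. Their depth, widths, query–key ranks and weights are unrestricted.

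**Problem Setting.** We study
$$\Lambda_m(\varepsilon)=\sup_{f\in\mathcal H^\alpha}\ \inf\{\operatorname{Lip}(g):g\in\mathcal T_m,\ \|f-g\|_p\le\varepsilon\}.$$

No class of approximants can do better than $\varepsilon^{-\gamma}$. To see this, take a sawtooth of period $2r$ and height of order $r^\alpha$, with $r^\alpha$ a large multiple of $\varepsilon$. Translation by $r$ changes it by $\gtrsim r^\alpha$ in $L^p$, but changes $g$ by at most $r\operatorname{Lip}(g)$.

Our results are expressed through
$$\Phi_k(\varepsilon)=\begin{cases}\varepsilon^{-p/k},&k\gamma<p,\\ \varepsilon^{-p/k}\log^{1/k}(1/\varepsilon),&k\gamma=p,\\ \varepsilon^{-\gamma},&k\gamma>p.\end{cases}$$

## 4. Lipschitz Constant Upper Bound for the Hölder Class

**Theorem 4.1 (Upper Bound).** Let $k\ge1$. For every $f\in\mathcal H^\alpha$ there is $g\in\mathcal T_{2k}$ with
$$\|f-g\|_p\le\varepsilon,\qquad \operatorname{Lip}(g)\lesssim\Phi_k(\varepsilon).$$
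It has one active head, $\mathcal O(\varepsilon^{-d_0/\alpha})$ blocks, and width at most an absolute constant times $d+k$.

*Proof Sketch.* **Step 1.** Write $f$ as a sum of increments over a shifted dyadic grid. **Step 2.** Send a code and a warning through attention. Near a cell wall, the warning switches off the increments that would jump there. **Step 3.** Each grid gives a lower estimate of $f$. Take the maximum over $k$ independent shifts, which is inaccurate only if all $k$ warnings are large. Appendix A has the full proof.

With a single channel there is no room for the warning, and the bound is much larger.

**Theorem 4.2 (Upper Bound for Rank One).** Let $d_1\ge2$. For every $f\in\mathcal H^\alpha$ there is $g\in\mathcal T_1$, of fixed width and with $\mathcal O(\varepsilon^{-d_0/\alpha})$ blocks, such that
$$\|f-g\|_p\le\varepsilon,\qquad\operatorname{Lip}(g)\lesssim\varepsilon^{1-p-d_1/\alpha}.$$

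### 4.1 Approximation by Piece-wise Constant Functions at All Scales

Fix one output entry of the target and call it $f$. Fix an integer $J\ge0$, a slope $\lambda>0$ and a shift $s\in[0,1)^{d_0}$, and write $z=X+s$.

For $-1\le l\le J$, the *level-$l$ cell* of $X$ consists of the inputs with the same vector $\lfloor2^lz\rfloor$. Let $A_l(X)$ be the infimum of $f$ on this cell. The level $-1$ cell is the whole cube, so $A_{-1}$ is constant. For $l\ge0$ put
$$V_l=A_l-A_{l-1},\qquad a_l=K2^{-\alpha(l-1)},\qquad R_l=\sum_{l'\ge l}a_{l'}=R_02^{-\alpha l}.$$
The Hölder condition gives
$$0\le V_l\le a_l,\qquad 0\le f-A_J\le R_{J+1}.\tag{1}$$
The *warning* is
$$w_s(X)=\sum_{i=1}^{d_0}\psi(z_i),\qquad \psi(t)=\max_{0\le l\le J}\big(2R_l-\lambda\operatorname{dist}(t,2^{-l}\mathbb Z)\big)_+ .$$

### 4.2 Realization by Transformers

Below, "piece-wise linear" includes continuity.

**Lemma 4.3 (Quantization Module).** There is a code $u_s(X)=\sum_iu_{s,i}(X_i)$, with each $u_{s,i}$ piece-wise linear with $\mathcal O(2^J)$ pieces, that has the following property. For each $0\le l\le J$, the level-$l$ cells can be assigned disjoint closed intervals so that $u_s(X)$ lies in the interval of the cell of $X$ whenever $w_s(X)<R_l$.

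Both $u_s$ and $w_s$ are sums over tokens. The contextual mapping is therefore one head with uniform attention.

**Lemma 4.4 (Value Mapping).** The function
$$F_s=A_{-1}+\sum_{l=0}^J\min\{V_l,(R_l-w_s)_+\}\tag{2}$$
satisfies $0\le f-F_s\le R_{J+1}+w_s$ and $\operatorname{Lip}(F_s)\le(d_0+1)\lambda$. It is unchanged if each $V_l$ is replaced by $\widehat V_l(u_s)$, for a suitable piece-wise linear $\widehat V_l$ with $\mathcal O(2^{ld_0})$ pieces.

**Lemma 4.5 (Choice of Shifts).** If $\lambda=\Phi_k(\varepsilon)$, there are shifts $s^1,\dots,s^k$ with $\|\min_tw_{s^t}\|_p\lesssim\varepsilon$.

### 4.3 Novelty of the Construction

In a single-scale construction, an input that crosses a gap between cells sweeps the code through the codes of many unrelated cells, and the output follows it. In (2) the code still makes this sweep, but every increment that could detect it has already been switched off. The layers are steep, yet their slopes do not enter $\operatorname{Lip}(F_s)$.

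## 5. Lipschitz Constant Lower Bound

The main tool says that the set on which a $q$-dimensional bottleneck fails has codimension at most $\lceil q/2\rceil$. Write $B^r$ for the set of points of the cube within distance $r$ of $B$.

**Lemma 5.1 (Failure Set).** Let $n>q\ge1$. There are $c_0,c>0$, depending only on $n$ and $q$, with the following property. Let $h:[0,1]^n\to\mathbb R^q$ be continuous. Suppose a closed set $B$ contains a point of every pair $x,x'$ with $h(x)=h(x')$ and $|x-x'|\ge c_0$. Then
$$\operatorname{vol}(B^r)\ge c\,r^{\lceil q/2\rceil}\qquad(0<r\le1).$$

**Theorem 5.2 (Lower Bound).** Consider either of the following classes.

- (a) The class $\mathcal T_m$, where $1\le m<d$. Put $q=m$.
- (b) The members of $\mathcal T_m$ with at most $H$ active heads, all in one layer, where $m+H<d(L-2)$. Put $q=m+H$.

There is $f\in\mathcal H^\alpha$, independent of $\varepsilon$, such that every $g$ in the class with $\|f-g\|_p\le\varepsilon$ satisfies $\operatorname{Lip}(g)\gtrsim\Phi_{\lceil q/2\rceil}(\varepsilon)$.

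*Proof Sketch.* **Step 1.** The first token sees part of the input only through $q$ numbers. **Step 2.** Choose a target that resembles a rescaled identity at every scale, and apply Lemma 5.1 at each scale. **Step 3.** A small Lipschitz constant thickens each failure set, and the resulting errors add up.

The next result shows that the last channel of an odd rank is worth little when $d$ is large.

**Theorem 5.3 (Odd Rank).** If $m=2k+1<d$, then
$$\Lambda_m(\varepsilon)\gtrsim\varepsilon^{-p/(k+\nu)},\qquad \nu=\frac{p+k}{p+d-k-1}<1 .$$

For rank one, the whole context enters the exponent, even when only one scalar output is required.

**Theorem 5.4 (Lower Bound for Rank One).** If $L\ge3$, then for every $d\ge1$,
$$\Lambda_1(\varepsilon)\gtrsim\varepsilon^{1-p-d_1/\alpha}.$$

*Proof Sketch.* **Step 1.** One Softmax head can order a fine grid in few ways, so a random target oscillates along every such order. **Step 2.** An exclusive-or pattern forces a short path to sweep a constant fraction of that order. **Step 3.** The oscillations along this path occur where the error is large, so they must fit into length $\mathcal O(\varepsilon^p)$.

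Appendix B contains the full proofs. Together with Section 4, they answer the question as follows.

**Corollary 5.5 (Exact Orders).**
$$\Lambda_1(\varepsilon)\asymp\varepsilon^{1-p-d(L-1)/\alpha}\quad(L\ge3),\qquad\quad \Lambda_m(\varepsilon)\asymp\Phi_{m/2}(\varepsilon)\quad(m\text{ even},\ 2\le m<d).$$
Moreover, $\Lambda_m(\varepsilon)\asymp\varepsilon^{-\gamma}$ whenever $\lfloor m/2\rfloor\gamma>p$, for all $d$ and $L$.

**Table 2.** The order of $\Lambda_m(\varepsilon)$ for $p=2$, $d\ge7$ and $L\ge3$.

| | $m=1$ | $m=2$ | $m=4$ | $m=6$ |
|---|---|---|---|---|
| $\alpha=1$ | $\varepsilon^{-1-d_1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ |
| $\alpha=1/2$ | $\varepsilon^{-1-2d_1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-1}$ |

**Tightness Analysis.** The lower bounds use only that the operations outside attention are continuous and tokenwise. They therefore cover other activations and layer normalization. For even $m<d$, dividing the rank among several layers does not improve the order. Three gaps remain.

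*i*) For odd $3\le m<d$ with $k\gamma<p$, the exponent is located only between $p/(k+\nu)$ and $p/k$.

*ii*) For $m\ge d$, our lower bound beyond $\varepsilon^{-\gamma}$ needs a single layer, and it counts the $H$ Softmax denominators as extra channels. Some restriction is necessary: when $L=2$ and $m=d$, averaging reveals the whole input to both tokens.

*iii*) The constructions use a fixed embedding dimension larger than $d$, whereas He et al. work with $W=d$. The lower bounds hold for every $W$.

## 6. Applications in a Regression Task

Suppose we observe $N$ samples of $f^*(X)$ plus centered square-integrable noise, with $X$ uniform on the cube. The excess risk of $g$ under squared loss is comparable to $\|g-f^*\|_2^2$. Take $p=2$.

**Corollary 6.1 (Instability of Accurate Estimators).** Suppose an estimator $\hat g\in\mathcal T_m$ satisfies $\mathbb E\|\hat g-f^*\|_2^2\le\varepsilon_N^2$ for all $f^*\in\mathcal H^\alpha$, where $\varepsilon_N\to0$. For large $N$, each of the following holds for some $f^*$ with probability at least $3/4$:

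- $\operatorname{Lip}(\hat g)\gtrsim\Phi_{\lceil m/2\rceil}(\varepsilon_N)$, if $m<d$;
- $\operatorname{Lip}(\hat g)\gtrsim\varepsilon_N^{-1-d_1/\alpha}$, if $m=1$ and $L\ge3$.

*Proof.* By Markov's inequality, $\|\hat g-f^*\|_2\le2\varepsilon_N$ with probability at least $3/4$. Apply Theorem 5.2 or 5.4. ∎

At the minimax rate $\varepsilon_N\asymp N^{-\alpha/(2\alpha+d_0)}$, a rank-one estimator thus has Lipschitz constant $\gtrsim N^{(\alpha+d_1)/(2\alpha+d_0)}$. For long contexts this is almost linear in $N$.

Next, define the probability that a perturbation of size $r$ can cause an error of size $t$:
$$\mathcal A_{r,t}(g,f)=\operatorname{vol}\big(\{|g-f|\ge t\}^r\big).$$

**Theorem 6.2 (Adversarial Perturbations).**

- (a) If $1\le m<d$, there are a linear $f\in\mathcal H^\alpha$ and $t,c>0$ such that $\mathcal A_{r,t}(g,f)\ge cr^{\lceil m/2\rceil}$ for all $g\in\mathcal T_m$ and $r\in(0,1]$.
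- (b) For every $m\ge1$ and $t>0$ there is $C$ such that, for all $f\in\mathcal H^\alpha$ and $r\in(0,1]$, some $g\in\mathcal T_m$ has $\mathcal A_{r,t}(g,f)\le Cr^{\lceil m/2\rceil}$.

The proof is in Appendix C. An odd channel thus gains a full power of $r$ here, although it barely improves the Lipschitz exponent when $d$ is large.

## 7. Conclusion

A rank-one head gives accuracy, but it forces a Lipschitz constant whose exponent grows with the size of the context. Rank two removes this dependence. Each further pair of channels lowers the exponent until the roughness of the target becomes the limiting factor. The main open cases are the exact exponent for odd $m\ge3$, and whether Softmax denominators can serve as extra channels.

## Appendix A. Proofs of the Upper Bounds

**Roadmap.** Section A.1 describes tokenwise computation. Sections A.2 and A.3 prove Theorem 4.1, and Section A.4 proves Theorem 4.2.

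### A.1 Tokenwise Computation

We call the coordinates of a token *registers*. The positional encoding stores the token index $j$ in one of them. An attention layer with $W_O=0$ is the identity.

Since $t=t_+-(-t)_+$, a residual feed-forward layer of constant hidden width can overwrite a register with an affine function of the registers plus a multiple of one ReLU. Sums, maxima and minima of two numbers therefore cost one block each.

A univariate piece-wise linear function with $P$ pieces is an affine function plus $P-1$ multiples of ReLUs. It costs $\mathcal O(P)$ blocks and one accumulator. The function may depend on $j$. Indeed, registers are bounded, so $t\mapsto t+Cj$ sends the $L$ domains to disjoint intervals, on which the $L$ functions can be joined into one.

### A.2 The Modules

**Proof of Lemma 4.3.** Choose a piece-wise linear $\beta_l:[0,2]\to[0,1]$, with $\mathcal O(2^l)$ pieces, that equals the binary digit $\lfloor2^lt\rfloor\bmod2$ whenever $\operatorname{dist}(t,2^{-l}\mathbb Z)\ge R_l/\lambda$. Set
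$$u_s(X)=\sum_{i=1}^{d_0}\sum_{l=0}^J4^{-(ld_0+i)}\beta_l(z_i).$$

Suppose $w_s(X)<R_l$. For all $i$ and all $l'\le l$,
$$2R_{l'}-\lambda\operatorname{dist}(z_i,2^{-l'}\mathbb Z)<R_l\le R_{l'},$$
so $\beta_{l'}(z_i)$ is the exact digit.

Put $S=(l+1)d_0$. The terms of levels at most $l$ sum to a multiple $\bar u$ of $4^{-S}$. This number depends only on the level-$l$ cell and differs between cells. The remaining terms sum to a number in $[0,4^{-S}/3]$. The intervals $[\bar u,\bar u+4^{-S}/3]$ are therefore as required. ∎

**Proof of Lemma 4.4.** Fix numbers $V_l\in[0,a_l]$. The function $w\mapsto\min\{V_l,(R_l-w)_+\}$ equals $V_l$ for $w\le R_{l+1}$ and vanishes for $w\ge R_l$. The intervals $[R_{l+1},R_l]$ have disjoint interiors. Hence every sum of these functions over distinct levels is nonincreasing and $1$-Lipschitz in $w$. Comparison with $w=0$ gives $0\le A_J-F_s\le w_s$, and (1) gives the error bound.

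Now let $|X-X'|=\delta$. Let $l_0$ be the first level at which the cells of $X$ and $X'$ differ, with $l_0=J+1$ if there is none. For $l<l_0$ the values $V_l$ agree. The sums over these levels thus differ by at most $|w_s(X)-w_s(X')|\le d_0\lambda\delta$.

If $l_0\le J$, some point of $2^{-l_0}\mathbb Z$ lies between $z_i$ and $z_i'$ for some $i$. Both warnings are then at least $2R_{l_0}-\lambda\delta$. The sum over $l\ge l_0$ is $1$-Lipschitz in $w$ and vanishes for $w\ge R_{l_0}$, so it lies in $[0,\lambda\delta]$ at both points. This proves the Lipschitz bound.

Finally, let $\widehat V_l:\mathbb R\to[0,a_l]$ take the value of $V_l$ on the interval of each level-$l$ cell. Interpolate linearly between intervals and extend by constants. If $w_s<R_l$, then $\widehat V_l(u_s)=V_l$. Otherwise both minima are zero. ∎

**Proof of Lemma 4.5.** Draw the shifts independently and uniformly, and fix $X$. Each $z_i$ is uniform modulo $1$, and $w_s\le w^*:=2d_0R_0$.

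If $w_s>r$, there are $i$ and $l$ with $2R_l>r/d_0$ and $\operatorname{dist}(z_i,2^{-l}\mathbb Z)<2R_l/\lambda$. Thus, for $0<r\le w^*$,
$$\mathbb P(w_s>r)\le\frac{d_0}\lambda\sum_{l\ge0:\ 2^{\alpha l}<w^*/r}2^{l+2}R_l\lesssim\frac{\theta(r)}\lambda .$$
Here $\theta(r)=r^{-\gamma}$ if $\alpha<1$, and $\theta(r)=1+\log(w^*/r)$ if $\alpha=1$. By independence,
$$\mathbb E\min_tw_{s^t}(X)^p\le\varepsilon^p+C\lambda^{-k}\int_\varepsilon^{w^*}r^{p-1}\theta(r)^k\,dr .$$
In the three cases defining $\Phi_k$, the integral is $\mathcal O(1)$, $\mathcal O(\log(1/\varepsilon))$ and $\mathcal O(\varepsilon^{p-k\gamma})$ respectively. The right side is $\mathcal O(\varepsilon^p)$ in each case. Integrate over $X$ and choose shifts that do at least as well as the average. ∎

### A.3 Verification of Theorem 4.1

Take the least $J$ with $R_{J+1}\le\varepsilon$, so that $2^J\asymp\varepsilon^{-1/\alpha}$. Take $\lambda$ and the shifts from Lemma 4.5. For each output entry put $g=\max_tF_{s^t}$. Lemma 4.4 gives
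$$0\le f-g\le\varepsilon+\min_tw_{s^t},\qquad\operatorname{Lip}(g)\le(d_0+1)\Phi_k(\varepsilon).$$
Hence $\|f-g\|_p\lesssim\varepsilon$, and dividing $\varepsilon$ by a constant gives the stated accuracy.

It remains to realize $g$. The function $\psi$ has $\mathcal O(2^J)$ pieces on $[0,2]$, because between consecutive points of $2^{-J}\mathbb Z$ it is a maximum of three affine functions. Each token therefore computes its contributions to the $2k$ sums $u_{s^t},w_{s^t}$ in $\mathcal O(2^J)$ blocks. These sums are the same for all output entries.

One head with $W_K=W_Q=0$ averages the contributions and writes $L$ times the averages into $2k$ empty registers. Its rank is $2k$. Each token then evaluates its $d$ outputs from (2), using the functions $\widehat V_l$, a running sum and a running maximum. This takes $\mathcal O(2^{Jd_0})=\mathcal O(\varepsilon^{-d_0/\alpha})$ blocks. ∎

### A.4 Proof of Theorem 4.2

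Put $M=\lceil\varepsilon^{-1/\alpha}\rceil$, $\eta=\varepsilon^p$ and $b=2M$. Let $\mathrm{st}:[0,1]\to[0,M-1]$ be the staircase that equals $a$ on $[a/M,(a+1-\eta)/M]$ for $a=0,\dots,M-2$. It equals $M-1$ on $[1-1/M,1]$ and is linear on the remaining open *gaps*. Its slope is at most $M/\eta$.

**Contextual mapping.** Token $j$ computes $c_j=\sum_{i=1}^db^{-i}\mathrm{st}((x_j)_i)$. With one-hot positional registers, a head can use any prescribed scores $\log\pi_{j'j}$ from token $j$ to token $j'$. Take $\pi_{j'j'}=1$, and $\pi_{j'j}=b^{-d(r-1)}$ when $j$ is the $r$-th index other than $j'$.

A rank-one head with values $c_j$ delivers $\sum_j\pi_{j'j}c_j/\sum_j\pi_{j'j}$. Token $j'$ multiplies by the known denominator and subtracts $c_{j'}$. It obtains
$$u(y)=\sum_{i=1}^{d_1}b^{-i}\mathrm{st}(y_i),\qquad\operatorname{Lip}(u)\le1/\eta,$$
where $y$ lists the entries of the other tokens.

**Value mapping.** Write an output entry of this token as $f(x,y)$, where $x=x_{j'}$. For $a\in\{0,\dots,M-1\}^{d_1}$ put $u_a=\sum_ib^{-i}a_i$. If $a$ and $a'$ first differ at index $i$, then $|u_a-u_{a'}|\ge b^{-i}|a_i-a_i'|/2$.

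Also, $|f(x,a/M)-f(x,a'/M)|$ is at most $K$ if $i<d_1$, and at most $KM^{-\alpha}|a_i-a'_i|$ if $i=d_1$. So the linear interpolant $U_x$ of $u_a\mapsto f(x,a/M)$, extended by constants, has slope $\mathcal O(M^{d_1-\alpha})$. Define
$$g(x,y)=\max_{v\in\{0,1/M,\dots,1\}^d}\big[U_v(u(y))-2K(M|x-v|-1)_+\big].$$
This costs $\mathcal O(M^{d_0})$ blocks. Since $d_1\ge2$,
$$\operatorname{Lip}(g)\lesssim M^{d_1-\alpha}/\eta+M\lesssim\varepsilon^{1-p-d_1/\alpha}.$$

**Error.** The grid point nearest to $x$ has no penalty, and terms with $|x-v|\ge2/M$ are at most $-K$. Hence $|g|\le K$ everywhere, and $|g-f|\le K(2/M)^\alpha$ unless some $y_i$ lies in a gap. That event has volume at most $d_1\eta$. Thus $\|g-f\|_p\lesssim\varepsilon$, and rescaling $\varepsilon$ finishes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

**Roadmap.** Section B.1 proves Lemma 5.1. Sections B.2–B.4 prove Theorems 5.2–5.4.

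We construct targets of bounded Hölder norm. Multiplying by a fixed constant puts them in $\mathcal H^\alpha$ and changes only constants. Unspecified output entries are zero. We write $\Lambda=\max\{1,\operatorname{Lip}(g)\}$. All our lower bounds for $\Lambda$ tend to infinity as $\varepsilon\to0$, so they also bound $\operatorname{Lip}(g)$.

### B.1 The Failure Set

**Lemma B.1.** Let $n>q$, and let $P_1,\dots,P_{q+3}$ be independent uniform points of $[0,1]^n$. There is $c_0\in(0,1]$ such that the following holds with probability at least $1/2$. For every continuous $h:[0,1]^n\to\mathbb R^q$, there are disjoint index sets $I,I'$ and points $x\in\operatorname{conv}(P_i)_{i\in I}$, $x'\in\operatorname{conv}(P_i)_{i\in I'}$ with
$$|I|\le\lfloor q/2\rfloor+1,\qquad|I'|\le\lceil q/2\rceil+1,\qquad h(x)=h(x'),\qquad|x-x'|\ge c_0 .$$

*Proof.* The first three conclusions are the sharpened van Kampen–Flores theorem. We derive them from the Borsuk–Ulam theorem, which says that every continuous odd map $S^{q+2}\to\mathbb R^{q+2}$ has a zero.

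For nonnegative $v\in\mathbb R^{q+3}$, put $\tilde h(v)=\|v\|_1\,h(\sum_iv_iP_i/\|v\|_1)$, with $\tilde h(0)=0$. This map is continuous because $h$ is bounded. Let $k=\lfloor q/2\rfloor$. On the sphere $\|z\|_1=1$ in $\mathbb R^{q+3}$, consider the continuous odd map
$$z\mapsto\Big(\sum_iz_i,\ \operatorname{median}(z_1,\dots,z_{2k+3}),\ \tilde h(z_+)-\tilde h((-z)_+)\Big).$$

At a zero, the positive and negative parts both have mass $1/2$, so they define points with equal images under $h$. Among the first $2k+3$ coordinates, at most $k+1$ are positive and at most $k+1$ are negative. There is one further coordinate exactly when $q$ is odd. This gives the bounds on $|I|$ and $|I'|$, after exchanging the two sets if necessary.

Since $|I|+|I'|\le q+2\le n+1$, the points involved are almost surely affinely independent. The least distance between two such convex hulls is therefore almost surely positive. Choose $c_0$ so that it is at least $c_0$ with probability at least $1/2$. ∎

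**Lemma B.2.** Let $\Delta$ be the convex hull of at most $k+1$ independent uniform points of $[0,1]^n$. For closed $B$ and $0<r\le1$,
$$\mathbb P(\Delta\cap B\ne\emptyset)\lesssim r^{-k}\operatorname{vol}(B^r).$$

*Proof.* Take an $r$-net of the barycentric weights in the $\ell_1$ norm, with $\mathcal O(r^{-k})$ elements. If $\Delta$ meets $B$, the point given by some net element lies in $B^r$. For fixed weights this point has density at most $(k+1)^n$, since one weight is at least $1/(k+1)$. Apply the union bound. ∎

**Proof of Lemma 5.1.** By Lemma B.1, with probability at least $1/2$ the set $B$ meets one of boundedly many random simplices, each with at most $\lceil q/2\rceil+1$ vertices. Apply Lemma B.2. ∎

### B.2 Proof of Theorem 5.2

Put $k=\lceil q/2\rceil$. Let $n=d$ in case (a), and $n=q+1$ in case (b).

**Step 1: the target.** If $\alpha=1$, put $T(t)=t$ and $b=2$. Otherwise use the Takagi-type function
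$$T(t)=\sum_{l\ge0}b^{-\alpha l}\operatorname{dist}(b^lt,2\mathbb Z),$$
where the integer $b$ is so large that $(b^{1-\alpha}-1)^{-1}+(b^\alpha-1)^{-1}\le c_0/2$. This function is $\alpha$-Hölder, because $\sum_lb^{-\alpha l}\min\{1,b^l\delta\}\lesssim\delta^\alpha$. Apply $T$ to vectors coordinatewise.

On an interval of the grid $b^{-l}\mathbb Z$, term $l$ is affine with slope $\pm b^{(1-\alpha)l}$. The earlier terms vary there by at most $b^{-\alpha l}/(b^{1-\alpha}-1)$, and the later terms by at most $b^{-\alpha l}/(b^\alpha-1)$. Thus, for $x,x'$ in one grid cube of side $b^{-l}$,
$$|x-x'|\ge c_0b^{-l}\ \Longrightarrow\ |T(x)-T(x')|\ge\tfrac12c_0b^{-\alpha l}.\tag{3}$$
This also holds when $\alpha=1$.

**Step 2: the bottleneck.** We find a $\Lambda$-Lipschitz map $G:[0,1]^n\to\mathbb R^n$ with $\|G-T\|_p\lesssim\varepsilon$ that is constant on the fibers of a continuous $h:[0,1]^n\to\mathbb R^q$.

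*Case (a).* Let the first output token of $f$ be $T(x_2)$. Factor each $W_OW_V$ through a space whose dimension is its rank. Each head then adds to token 1 a linear image of a message in that space. The messages depend continuously on $X$ and have total dimension at most $m$. All other operations are tokenwise. By induction over the layers, the first output token is determined by $x_1$ and these messages.

By Fubini's theorem, we can fix all tokens other than $x_2$ so that the error on that slice is at most $\varepsilon$. Let $G$ be the first output token on the slice, and let $h$ list the messages.

*Case (b).* Let $x$ consist of $n$ entries of tokens $3,\dots,L$, and let $y$ be one entry of token 2. Choose disjoint closed intervals $I_1,\dots,I_n\subset[0,1]$ of positive length. Choose Lipschitz functions $\chi_i$ equal to $1$ on $I_i$ and to $0$ on the other intervals. Put $f_{11}=\sum_i\chi_i(y)T(x^{(i)})$, where $x^{(i)}$ is the $i$-th entry of $x$.

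By averaging, we can fix all remaining entries and points $y_i\in I_i$ so that $G(x)=(g_{11}(x,y_i))_{i\le n}$ satisfies $\|G-T\|_p\lesssim\varepsilon$.

Before the active layer, every token depends only on its own input. For a given head, let $s_j$ be the score of token $j$ for the fixed first token, and let $v_j$ be its value in the factorization above. Tokens $3,\dots,L$ affect token 1 only through the sums $\sum_{j\ge3}e^{s_j}(v_j,1)$. These do not depend on $y$. Over all heads they have at most $m+H$ coordinates, and they define $h$.

**Step 3: summing over scales.** Fix $l\ge0$ and a grid cube of side $b^{-l}$. By (3), after rescaling this cube to unit size, Lemma 5.1 applies to
$$B=\{|G-T|\ge\tfrac14c_0b^{-\alpha l}\}.$$
Put $r=c'\min\{1,b^{(1-\alpha)l}/\Lambda\}$, with $c'$ a small constant. Over distance $rb^{-l}$, the map $G$ changes by at most $c'b^{-\alpha l}$, and $T$ changes by $\mathcal O((c')^\alpha b^{-\alpha l})$. The error is therefore at least $c_0b^{-\alpha l}/8$ on this neighborhood of $B$. Summing over the grid cubes gives
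$$\operatorname{vol}\{|G-T|\ge\tfrac18c_0b^{-\alpha l}\}\gtrsim\min\{1,b^{(1-\alpha)l}/\Lambda\}^k .$$
The thresholds decrease geometrically, so
$$\varepsilon^p\gtrsim\sum_{l\ge0}b^{-\alpha pl}\min\{1,b^{(1-\alpha)l}/\Lambda\}^k .$$

The term $l=0$ gives $\Lambda\gtrsim\varepsilon^{-p/k}$. If $\gamma>0$, the first $l$ with $b^{(1-\alpha)l}\ge\Lambda$ gives $\Lambda\gtrsim\varepsilon^{-\gamma}$. If $k\gamma=p$, every earlier term equals $\Lambda^{-k}$, and there are $\gtrsim\log\Lambda\gtrsim\log(1/\varepsilon)$ of them. These are the three cases of $\Phi_k$. ∎

### B.3 Proof of Theorem 5.3

Let the first output token of $f$ be $x_2$. As in case (a) above, we obtain $G$ and $h$ with $n=d$, $q=2k+1$ and $\|G-\mathrm{id}\|_p\le\varepsilon$. Put
$$\delta=\tfrac18c_0\Lambda^{-1/(p+d-k-1)}.$$
With probability at least $1/2$, Lemma B.1 gives points $x\in\Delta$ and $x'\in\Delta'$ with $G(x)=G(x')$ and $|x-x'|\ge c_0$. There are boundedly many choices of index sets. For each fixed choice, $\Delta$ and $\Delta'$ are independent and have dimensions at most $k$ and $k+1$. We bound the probabilities of two cases.

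*Case 1: $|G(x)-x|\ge\delta$.* The map $G-\mathrm{id}$ is $2\Lambda$-Lipschitz. Lemma B.2 with $r=\delta/(4\Lambda)$ and Markov's inequality bound the probability by $\mathcal O((\Lambda/\delta)^k(\varepsilon/\delta)^p)$.

*Case 2: $|G(x)-x|<\delta$.* Take a $(\delta/\Lambda)$-net of the weights of $\Delta'$, with $\mathcal O((\Lambda/\delta)^{k+1})$ elements. Some net element gives a point $x''$ with
$$|G(x'')-x''|\ge c_0-3\delta\ge c_0/2,\qquad\operatorname{dist}(G(x''),\Delta)\le2\delta .$$
For fixed weights, $x''$ has bounded density, so the first event has probability $\mathcal O(\varepsilon^p)$. Given the vertices of $\Delta'$, the second has probability $\mathcal O(\delta^{d-k})$ by Lemma B.2.

Adding the two cases,
$$1\lesssim\varepsilon^p\Lambda^k\big(\delta^{-p-k}+\Lambda\delta^{d-2k-1}\big)\asymp\varepsilon^p\Lambda^{k+\nu}.\qquad∎$$

### B.4 Proof of Theorem 5.4

Write $y=(x_2,\dots,x_L)\in[0,1]^{d_1}$. The target has one nonzero entry, $f=f_{11}$, which depends only on $y$. Given an $\varepsilon$-accurate $g\in\mathcal T_1$, fix $x_1$ so that $G=g_{11}(x_1,\cdot)$ satisfies $\|G-f\|_p\le\varepsilon$.

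At most one head is active. So $G$ is constant on the fibers of a continuous function
$$h(y)=\frac{\sum_{j\ge2}S_j(x_j)}{\sum_{j\ge2}Z_j(x_j)},\qquad Z_j>0,\tag{4}$$
where the constant contribution of token 1 has been absorbed into $S_2$ and $Z_2$.

**Step 1: the coarse part of the target.** Let $(\xi,\zeta)$ be the first entries of tokens 2 and 3. We identify a set in the $(\xi,\zeta)$-plane with its preimage in the cube. With $Q=[0,1/30]^2$, define
$$C_{ij}=(i/3,j/3)+Q\quad(i,j\in\{0,1\}),\qquad O_0=C_{00},\qquad O_1=(2/3,2/3)+Q,$$
$$D_0=\operatorname{conv}(C_{00}\cup C_{11}),\qquad D_1=\operatorname{conv}(C_{01}\cup O_1)\cup\operatorname{conv}(C_{10}\cup O_1).$$

The function $\zeta-\xi/2$ is at most $1/5$ on $D_0$ and at least $19/60$ on the first part of $D_1$. By symmetry, $D_0$ and $D_1$ are disjoint. Fix a Lipschitz function $f_0$ equal to $b$ on $D_b$, for $b=0,1$.

Call $C_{00}\cup C_{11}$ *class 0* and $C_{01}\cup C_{10}$ *class 1*. Every segment from class $b$ to $O_b$ lies in $D_b$.

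**Step 2: the fine part of the target.** Let $\kappa$ be a small constant, fixed in Step 3. Let $M$ be the largest multiple of $120$ with $a:=M^{-\alpha}\ge\varepsilon/\kappa$. Then $a\asymp\varepsilon$, and we may assume $a\le1/7$.

Index the grid cells of side $1/M$ by $z\in\{0,\dots,M-1\}^{d_1}$. Each $C_{ij}$ consists of $P=M^{d_1}/900$ cells, and $8$ divides $P$. Fix a Lipschitz bump $\chi$ with values in $[0,1]$, supported in the unit cube and equal to $1$ on $[1/4,3/4]^{d_1}$. For signs $\sigma_z\in\{\pm1\}$, put
$$f(y)=f_0(y)+a\sum_z\sigma_z\chi(My-z).$$
The Hölder norm of $f$ is bounded independently of $M$ and the signs.

For $\theta\in[1/4,3/4]^{d_1}$, order the indices $z$ by $h((z+\theta)/M)$, breaking ties lexicographically. By (4), this order is determined by the signs of $M^{2d_1}$ polynomials of degree at most two. Their variables are the $\omega=2(L-1)M^d$ grid values of the $S_j$ and $Z_j$.

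We use the following bound (Warren, 1968; Goldberg & Jerrum, 1995): $s\ge\omega$ polynomials of degree at most $D$ in $\omega$ variables have at most $(8eDs/\omega)^\omega$ sign vectors in $\{-,0,+\}^s$. Hence only $\exp(\mathcal O(M^d\log M))$ orders arise, over all $h$ and $\theta$.

A *run* consists of $P/4$ indices of one class that are consecutive within that class in one of these orders. Split a run into $P/8$ consecutive pairs. For independent uniform signs, Hoeffding's inequality shows that fewer than $P/32$ pairs have opposite signs with probability at most $e^{-P/64}$. Each order has at most $4P$ runs, and $d_1\ge2d$. For large $M$, the union bound therefore gives signs such that
$$\text{every run has at least }P/32\text{ pairs with opposite signs.}\tag{5}$$
This fixes $f$, independently of $g$.

**Step 3: regular grid points.** The set $B=\{|G-f|\ge1/2\}$ has volume at most $(2\varepsilon)^p$. Put
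$$I(y,o)=\int_0^1\mathbf 1_B((1-t)y+to)\,dt .$$
For independent uniform $y$ and $o$, the point $(1-t)y+to$ has density at most $2^{d_1}$. We can therefore choose $o_b\in O_b$ with $\int I(y,o_b)\,dy\lesssim\varepsilon^p$, for $b=0,1$.

Call $y$ *regular* if $|G(y)-f(y)|\le a/2$ and $I(y,o_b)\le C_1\varepsilon^p$ for both $b$. For $C_1$ large and $\kappa$ small, Markov's inequality bounds the volume of the irregular points by $2^{-d_1}/90000$. Averaging over $\theta$ gives a grid $\{(z+\theta)/M\}$ with at most $P/100$ irregular points. Fix this grid, and identify its points with their indices.

**Step 4: the two classes interlace.** This step adapts the exclusive-or argument of Minsky & Papert (1969). The grid points of the four boxes form $P$ quadruples of translates $y_{ij}\in C_{ij}$.

Since $\xi$ and $\zeta$ belong to different tokens, the numerators of (4) at $y_{00}$ and $y_{11}$ have the same sum as those at $y_{01}$ and $y_{10}$. The same holds for the denominators. The ratio of these two sums therefore lies between $h(y_{00})$ and $h(y_{11})$, and also between $h(y_{01})$ and $h(y_{10})$.

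Let $t_0$ be a median of the $P$ ratios. Each class then has at least $P/2$ points with $h\le t_0$ and at least $P/2$ points with $h\ge t_0$. In class $b$, the first $P/4$ points with $h\ge t_0$ form a run. Let $u_b$ be the largest value of $h$ on this run.

Choose $b$ with $u_b\le u_{1-b}$. Class $1-b$ has at least $P/2$ points with $h\le t_0$ and at least $P/4$ points with $h\ge u_b$. It therefore contains regular points $y^-$ and $y^+$ with $h(y^-)\le t_0$ and $h(y^+)\ge u_b$.

**Step 5: counting oscillations.** Let $\Gamma:[0,2]\to D_{1-b}$ travel linearly from $y^-$ to $o_{1-b}$ and then to $y^+$, taking unit time for each segment. This path is $1$-Lipschitz, and it spends time at most $2C_1\varepsilon^p$ in $B$. For $v\in[t_0,u_b]$, let $\tau(v)$ be the first time at which $h(\Gamma)=v$. By the intermediate value theorem, $\tau$ is well defined and strictly increasing.

By (5), the run in class $b$ has at least $P/32-P/100\ge P/50$ pairs $y,y'$ of regular points with opposite signs. For each such pair, $|G(y)-G(y')|\ge a$. In particular $h(y)\ne h(y')$, say $h(y)<h(y')$.

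Since $G$ is constant on the fibers of $h$, the function $G\circ\Gamma$ takes the values $G(y)$ and $G(y')$ at times $\tau(h(y))$ and $\tau(h(y'))$. The interval between these times thus has length at least $a/\Lambda$. Different pairs give intervals with disjoint interiors.

During the first $a/\Lambda$ of each interval, $G\circ\Gamma$ is within $5a/2$ of $b$. Meanwhile $f\circ\Gamma$ is within $a$ of $1-b$. The error is at least $1-7a/2\ge1/2$, so the path is in $B$. Consequently
$$\frac P{50}\cdot\frac a\Lambda\le2C_1\varepsilon^p .$$
Since $P\asymp\varepsilon^{-d_1/\alpha}$ and $a\asymp\varepsilon$, this gives $\Lambda\gtrsim\varepsilon^{1-p-d_1/\alpha}$. ∎

## Appendix C. Proof of Theorem 6.2

**(a)** Use the target of Section B.3, with the scaling convention of Appendix B. Fix all tokens other than $x_2$, and define $G$ and $h$ as there. The set $\{|G-\mathrm{id}|\ge c_0/2\}$ satisfies the hypothesis of Lemma 5.1 with $q=m$. Integrating the conclusion over the other tokens proves the claim.

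**(b)** Put $k=\lceil m/2\rceil$, and fix $M$ with $KM^{-\alpha}<t/2$. The claim is trivial for $r\ge1/M$, by taking $C\ge M^k$. Otherwise use the staircase of Section A.4 with gaps of length $r$. Define
$$\Pi(X)=\big((1-|\mathrm{st}(X_i)-a|)_+\big)_{i\le d_0,\ 0\le a<M}.$$
This vector determines $\mathrm{st}(X)/M$ linearly, and $|\mathrm{st}(X)/M-X|\le1/M$.

Let $Y$ be the compact set of inputs with at most $k-1$ entries in gaps. Then $\Pi(Y)$ lies in finitely many affine subspaces of dimension at most $k-1$. Differences of its points lie in finitely many linear subspaces of dimension at most $2k-1\le m$. A generic linear map $A$ into $\mathbb R^m$ is injective on each of these, and hence on $\Pi(Y)$.

The vector $A\Pi(X)$ is a sum of tokenwise piece-wise linear functions, so one uniform head of rank $m$ computes it. On $Y$, the value $f(\mathrm{st}(X)/M)$ is a continuous function of this vector, because a continuous injection on a compact set has a continuous inverse. ReLU networks are uniformly dense in the continuous functions on a compact set. Applying one to $A\Pi(X)$ and the token index gives $g\in\mathcal T_m$ with $|g-f|<t$ on $Y$.

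Any input within distance $r$ of $\{|g-f|\ge t\}$ therefore has at least $k$ entries within distance $r$ of a gap. Such inputs have volume at most $\binom{d_0}k(3Mr)^k$. ∎
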